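# The Limit and the Speed of Start State Expansion in Learning MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABC-LMPC enlarges the safe set of a learning model predictive controller through short excursions that leave the set and robustly return to it. We determine what this process learns and how fast. We assume known dynamics, exact reachable sets and optimization, and rounds that explore every feasible excursion. For controllable systems with matched nonlinearity, bounded additive noise and arbitrary compact constraints, a horizon equal to the controllability index suffices to cover an explicit set $\Omega$. This is the smallest isolated invariant tube with a given constraint margin that contains a seed in the goal. The expected cost approaches or beats that of every policy confined to $\Omega$. For sampled systems of this kind with order $\nu$ and lookahead time $\tau$, coverage takes $O(\tau^{-\nu})$ rounds. No method that keeps a return plan of duration $\tau$ to its visited states has a better exponent, and for small $\tau$ none with the same seed and margin leaves $\Omega$. The exponent is not determined by the linearization. A planar quadrotor with small lateral noise extends its safe set between hover positions in $\Theta(\tau^{-2})$ rounds, while its linearization needs at least order $\tau^{-4}$.

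## 1 Introduction

Learning model predictive control (LMPC) builds its terminal set and terminal cost from earlier executions [2, 3, 4]. Thananjeyan et al. [1] extended it to stochastic nonlinear systems with changing start states and goals. Their algorithm, ABC-LMPC, generates new start states by excursions from the safe set. They prove that its domain never shrinks and its expected cost never rises. They also suggest that it could yield asymptotically optimal motion planning without exponential dependence on the task horizon.

Monotonicity is also satisfied by a controller that learns nothing. It leaves open which states are eventually reached, what cost is attained there, and how many iterations a short horizon requires.

We answer these questions in the exact setting analyzed in [1], with exhaustive exploration in place of a single exploration target. Our contributions are:

1. **The limit.** A horizon independent of the task length covers a set $\Omega$ defined without reference to the algorithm, and asymptotically matches every policy confined to $\Omega$. This holds under nonconvex constraints for systems with matched nonlinearity, and for general nonlinear systems with a local steering property (Theorem 1).
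2. **A sharp speed law.** For sampled matched systems of order $\nu$, coverage takes $O(\tau^{-\nu})$ rounds. A matching lower bound holds for all schemes that must be able to return to visited states in time $\tau$ (Theorem 2).
3. **A nonlinear speedup.** Between hover positions, and with small lateral noise, a planar quadrotor attains exponent 2 although its linearization has exponent at least 4 (Theorem 3). The proof applies Chow's theorem in a space of invariant ellipsoids.
4. **Consequences for planning.** With fast sampling and small noise, fully actuated robots among obstacles learn to match any strictly feasible rest-to-rest motion, in any homotopy class, without demonstrations. For ball-shaped noise and fixed dimension, polynomially many excursions suffice (Sections 7 and 8).

## 2 Related Work

**Model Predictive Control:** The closest optimality result is by Rosolia et al. [5]. It treats deterministic linear systems with quadratic costs and polyhedral constraints, under a constraint qualification. In [4, 5] the domain is enlarged by starting at extreme points of the feasible region. Such states need not have been reached, so our lower bounds do not apply to those procedures. Wabersich and Zeilinger [6] enlarge the terminal set of a safety filter using visited states and prove that safety is preserved. We borrow the idea of spending constraint margin on small displacements of an invariant reference from tracking MPC [7]. Noise tubes come from robust MPC [8], and our tracking assumption is a form of incremental stabilizability [9].

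**Reinforcement Learning:** Prajapat et al. [10] and Vignola et al. [11] safely explore path-connected sets of policies. Yang et al. [12] describe the limit of safe exploration as a fixed point. These works handle unknown dynamics, which we do not. Their obstacle is model uncertainty, whereas ours is a lookahead much shorter than the task.

**Motion Planning:** Our optimality statements are in the spirit of Karaman and Frazzoli [13], with robust safety required during learning. The set $\Omega$ adapts Conley's isolated invariant sets [14] and the local control sets of Colonius and Spadini [15]. We also use Hollerbach's time scaling [16], and our ellipsoids are stationary covariances as in covariance control [17].

## 3 Problem Statement

Consider
$$x_{t+1}=f(x_t,u_t,w_t),$$
where $f$ is known and continuous and the $w_t$ are i.i.d. in a compact set $W\ni0$. A pair $(x,u)$ is *admissible* if it lies in a compact set $Z$, whose projection to the state space is $X$. Its *successor set* is $f(x,u,W)$.

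The norm of a pair is the larger of its state and input norms, and $\mathbb B$ is the closed unit ball of states. We write $Z_\eta$ for the set of pairs whose closed $\eta$-ball lies in $Z$. The goal is a set $G$, and $J^\pi(x)$ is the expected total cost of a policy $\pi$.

**Assumption 1. Costs:** $C(x,u)=0$ for $x\in G$, and $0<\epsilon\le C(x,u)\le\bar C$ otherwise.

**Assumption 2. Exact Planning:** As in the analysis of [1], reachable sets and values are exact, minima are attained by measurable policies, and the resulting expectations are defined.

**Definition 1. Matched System:** A system is *matched* if $f=Ax+B\,a(x,u)+w$ with $(A,B)$ controllable. Let $\nu$ be the controllability index. We take $a(x,u)$ as the new input, replace $Z$ by its image, and charge the cost of the cheapest preimage. Then $f=Ax+Bu+w$ and all nonlinearity resides in $Z$ and $C$. Margins refer to these coordinates.

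**Definition 2. Sampled Chain:** A *chain* of order $\nu$ with period $\Delta$ has state $(x^{(0)},\dots,x^{(\nu-1)})\in(\mathbb R^d)^\nu$, input $x^{(\nu)}=u$, and dynamics
$$x^{(i)}_{t+1}=x^{(i)}_t+\Delta x_t^{(i+1)}+w^{(i)}_t,\qquad 0\le i<\nu. \tag{3.1}$$
The norm is the largest Euclidean norm of a block. The set $Z$ is independent of $\Delta$ and lies in the ball of radius $R$, and $W\subseteq\Delta\sigma\mathbb B$.

Euler models of the point mass, arm and pendulum in [1] are chains of orders 2, 1 and 2. We write $Dy_t=(y_{t+1}-y_t)/\Delta$.

## 4 Preliminaries

### 4.1 Tubes

**Definition 3. Tube:** Given a set $K$ and $\eta\ge0$, a *$K$-pair* is a pair $(x,u)\in Z_\eta$ with $x\in K$ and $f(x,u,W)\subseteq K$. The set $K$ is an *$\eta$-tube* if each of its states is the state of a $K$-pair and lies in the successor set of a $K$-pair.

Thus each state in a tube has a robustly safe future and a possible past. Unions and closures of $\eta$-tubes are $\eta$-tubes. Let $\mathrm{Inv}_\eta(Y)$ be the largest $\eta$-tube in $Y$.

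**Assumption 3. Goal Set:** $G$ is a $0$-tube and contains a nonempty $\eta$-tube $K_0$, the *seed*, for some $\eta>0$.

**Definition 4. Isolation:** For $\delta>0$, an $\eta$-tube $K$ is *isolated* if $\mathrm{Inv}_\eta(K+\delta\mathbb B)=K$. Let $\Omega$ be the smallest isolated $\eta$-tube containing $K_0$.

To see that $\Omega$ exists, intersect all isolated $\eta$-tubes containing $K_0$, one of which is $\mathrm{Inv}_\eta(X)$, and apply $\mathrm{Inv}_\eta$. Any $\eta$-tube within $\delta$ of the result lies in each of the intersected tubes, and hence in the result.

### 4.2 Learning with a Return Plan

Let $\mathrm{Pre}(S)=\{x:\exists u,\ (x,u)\in Z,\ f(x,u,W)\subseteq S\}$.

**Definition 5. $N$-Step Scheme:** An *$N$-step scheme* is a sequence of $0$-tubes with $S^{j+1}\subseteq\mathrm{Pre}^N(S^j)$. It has *margin $\eta$* if all its sets are $\eta$-tubes.

This describes any learner that begins with a tube, starts from stored states, always keeps an $N$-step robust return plan, and stores its robust reachable sets. Its objective is arbitrary, and it may postpone the return indefinitely.

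## 5 Controller Design

### 5.1 Task Driven Optimization

For a function $V$ that is bounded on its domain and infinite elsewhere, let
$$(\mathcal TV)(x)=\min\{C(x,u)+\mathbb E\,V(f(x,u,w)):\ (x,u)\in Z,\ f(x,u,W)\subseteq\operatorname{dom}V\}.$$
Set $S^0=G$ and $V^0=0$ on $G$. In round $j$, the controller $\pi^j$ applies the first input of an $H$-step feedback plan attaining $\mathcal T^HV^j$. Its domain is $F^j=\mathrm{Pre}^H(S^j)$, and its expected closed-loop cost is $L^j$.

Given start states $X^j\subseteq F^j$, we add their robust reachable set under $\pi^j$ to $S^j$ to obtain $S^{j+1}$. On that reachable set $V^{j+1}=\min(V^j,L^j)$, and elsewhere $V^{j+1}=V^j$. This is the update of [1], applied to a set of start states.

### 5.2 Start State Expansion

Fix $P\ge1$. An *excursion* is an admissible path of at most $P$ steps that starts in $S^j$ and has all its successor sets in $F^j$. It can be completed to a robust return within $H$ further steps, whatever the disturbances. It is therefore feasible for the exploration problem of [1] with horizon $P+H$.

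Except in Section 7, $X^j$ consists of $S^j$ and the successor sets along all excursions. As in [1], a state counts as visited if some disturbance sequence produces it. By construction, $(S^j)$ is an $H$-step scheme.

## 6 Properties of ABC-LMPC

Assumptions 1–3 hold throughout, and all proofs are in the Appendix. The first lemma restates guarantees of [1].

**Lemma 1. Feasibility and Improvement:** The set $F^j$ is robustly invariant under $\pi^j$. Moreover $\mathcal TV^j\le V^j$, $L^j\le\mathcal T^HV^j\le V^j$, and $V^j\le jH\bar C$ on $S^j$.

For systems that are not matched, we use the following local property.

**Assumption 4. Local Steering:** There are $\Gamma\ge1$, $\gamma\in(0,1)$, $r_0>0$ and $\nu\ge1$ such that $f$ is $\Gamma$-Lipschitz in $(x,u)$ and $K_0+r_0\mathbb B\subseteq G$. The following hold for references $(\bar x_t,\bar u_t)\in Z_\eta$ and trajectories driven by the same disturbances.

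- Any $y$ within $r_0$ of $\bar x_\nu$ can be reached from $\bar x_0$ in $\nu$ steps, with pairs within $\Gamma|y-\bar x_\nu|$ of the reference.
- A fixed feedback $u=\kappa(x,\bar x,\bar u)$ keeps the pair at time $t$ within $\Gamma\gamma^t|x_0-\bar x_0|$ of the reference whenever $|x_0-\bar x_0|\le r_0$.

**Lemma 2. Thickening:** Suppose that either (a) the system is matched and $H\ge\nu$, or (b) Assumption 4 holds and $\Gamma^3\gamma^H\le\frac12$. Then there are $\alpha\ge0$ and $\delta>0$, independent of $H$ and $P$, and an integer $m$, such that $K_0+\alpha\mathbb B\subseteq G$ and every $\eta$-tube $K$ satisfies
$$K+\alpha\mathbb B\subseteq S^j\ \Longrightarrow\ K+(\alpha+2\delta)\mathbb B\subseteq S^{j+m}.$$

We use this $\delta$ in Definition 4. Let $M$ be the largest size of a subset of $X$ with pairwise distances greater than $\delta$, and put $j^*=mM$. Let $\beta=\max_{Z\times W}|f(x,u,w)-x|$. A policy is *confined* if it is admissible and stays in $\Omega$ for all disturbances.

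**Theorem 1. Limit of Expansion:** In either case of Lemma 2:

1. $\Omega\subseteq S^{j^*}$.
2. For every $x\in\Omega$, every confined policy $\pi$ and every $k\ge1$,
$$L^{j^*+k}(x)\le\Big(1+\frac{j^*\bar C}{\epsilon k}\Big)J^\pi(x).$$
The factor can be replaced by 1 if $\pi$ surely reaches $G$ within $kH$ steps.
3. Let $G'$ be another robust control invariant goal, with a cost as in Assumption 1. Restart the updates from $G'$, using all states of $S^{j^*}$ in the current domain as start states. After $k$ rounds, the cost from $x\in\Omega$ is at most that of any confined policy that surely reaches $G'$ within $kH$ steps.
4. If $N\beta\le\delta$, every $N$-step scheme with margin $\eta$ that starts inside $\Omega$ remains inside $\Omega$.

Part 4 is informative when sampling is fast. For chains, let $\tau=H\Delta$ be the lookahead time.

**Theorem 2. Speed of Expansion:**

1. There is $c=c(\nu)$ such that, for every chain of order $\nu$ with $P=H\ge\nu$ and $\tau\le1$, Theorem 1 holds with $\delta=\eta/(2^{\nu+2}c)$ and
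$$j^*\le(1+2R/\delta)^{\nu d}\,\lceil c^2\tau^{-\nu}\rceil .$$
Its part 4 applies whenever $N\Delta\le\delta/(R+\sigma)$.
2. Suppose some coordinates of an arbitrary system obey (3.1), where $x^{(\nu)}$ is any function of the state and input bounded by $R$ on $Z$. Then every $0$-tube $S$ and unit vector $p$ satisfy
$$\sup_{\mathrm{Pre}^N(S)}p\cdot x^{(0)}\le\sup_Sp\cdot x^{(0)}+2R(N\Delta)^\nu .$$
Hence every $N$-step scheme needs at least $\ell/(2R(N\Delta)^\nu)$ rounds to advance a distance $\ell$ in direction $p$.

So, for chains, any lookahead below a fixed physical time can be replaced by $\nu$ steps, at the price of the margin $\eta$ and of speed. If $\Omega$ extends a fixed distance beyond $G$ in some direction of $x^{(0)}$, covering it takes $\Theta(\tau^{-\nu})$ rounds.

One might expect the controllability index of the linearization to give the exponent in general. It does not. Consider the Euler model of a planar quadrotor with unit gravity:
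$$\begin{aligned}
\xi^{(0)}_{t+1}&=\xi^{(0)}_t+\Delta\xi^{(1)}_t+w_t^{(0)},&
\xi^{(1)}_{t+1}&=\xi^{(1)}_t+\Delta(1+a_t)\xi^{(2)}_t+w_t^{(1)},\\
\xi^{(2)}_{t+1}&=\xi^{(2)}_t+\Delta\xi^{(3)}_t+w_t^{(2)},&
\xi^{(3)}_{t+1}&=\xi^{(3)}_t+\Delta v_t+w_t^{(3)},\qquad D^2z_t=a_t.
\end{aligned}\tag{6.1}$$
Here $\xi^{(0)}$ is horizontal position, $\xi^{(2)}$ is the tangent of the roll angle, and $z$ is altitude. The state is $(\xi,z,Dz)$ and the input is $(v,a)$. The noise is lateral, with $|w|\le\Delta\sigma$, and $Z$ is independent of $\Delta$. A position is *free* if hovering there with zero input lies in $\operatorname{int}Z$.

**Theorem 3. Nonlinear Speedup:** Let $q_g$ and $q_s$ lie in the same component of the free positions. Suppose $G$ contains the hover state at $q_g$ and all its perturbations in $\xi$ of norm at most a fixed $r_0>0$. Then there are $c_1,\tau_0,\sigma_0>0$ such that, whenever $P=H\ge4$, $\tau\le\tau_0$ and $\sigma\le\sigma_0$, the hover state at $q_s$ lies in $S^j$ for all $j\ge c_1\tau^{-2}$.

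If $q_s$ lies a fixed horizontal distance beyond $G$, every $H$-step scheme starting from $G$ needs at least order $\tau^{-2}$ rounds. For the linearization at hover, or for (6.1) with $a\equiv0$, it needs at least order $\tau^{-4}$.

Thus freedom to move vertically, even within a thin layer, reduces the number of rounds needed for horizontal expansion to at most its square root, up to a constant.

## 7 Practical Implementation

A round need not contain a continuum of excursions. Consider a matched system with $W=s\mathbb B$, $s>0$, and $P=H\ge\nu$. Fix a finite $\varrho$-net of $X$. For each net point $y$, choose one excursion with last successor set $y+W$, if one exists. Use only the successor sets along these excursions as start states.

**Proposition 1. Finitely Many Excursions:** For small enough $\varrho$, parts 1 and 2 of Theorem 1 hold with $j^*$ doubled. For chains with $\tau\le1$, one may take $\varrho$ of order $\min(s,\tau^\nu)$.

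With $s=\Delta\sigma$ and fixed $Z$, $\eta$ and $\sigma$, the total number of excursions is therefore polynomial in $1/\Delta$, the number of steps in a task of unit duration.

## 8 Examples

### 8.1 Navigation and Manipulation Among Obstacles

Call a chain *slowable* if $\operatorname{int}Z$ is preserved by $(x^{(i)})_{i\le\nu}\mapsto(\lambda^ix^{(i)})_{i\le\nu}$ for all $\lambda\in[0,1]$.

A fully actuated frictionless manipulator with arbitrary obstacles and a speed limit is slowable if its torque set is convex and contains the gravity torque $g(q)$ in its interior. Indeed, slowing changes the torque $u$ to $\lambda^2u+(1-\lambda^2)g(q)$ [16].

The noise tube $\mathcal N$ below has size $O(\sigma)$ and is constructed in Lemma 3.

**Corollary 1. Minimum Time:** Consider a slowable chain with cost $\mathbb 1\{x\notin G\}$. Let $y$ be any $C^\nu$ motion with $(y,\dots,y^{(\nu)})\in\operatorname{int}Z$ that rests at $x_s$ for $t\le0$ and at $x_g$ for $t\ge T$. Take $K_0=x_g+\mathcal N$. If $\Delta$ and $\sigma$ are small enough, then for all $P=H\ge\nu$ with $\tau\le1$,
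$$\Delta\,L^j(x_s)\le T+\nu\Delta\qquad\text{for all }j\ge c_2\tau^{-\nu}.$$
The thresholds and $c_2$ depend only on $y$ and $Z$.

### 8.2 Inverted Pendulum

Consider the chain $\ddot y=\sin y+u$ with $|u|\le\bar u$, where $0<\bar u<\frac12$, and with $|\dot y|\le3$ and $y\in[-1,2\pi+1]$. Upright is $y=0$ and hanging is $y=\pi$.

**Corollary 2. Asymmetry:** Let $\Delta$ and $\sigma$ be small enough in terms of $\bar u$. If the seed is the hanging state plus $\mathcal N$, then $\Omega$ contains the upright state, for $\eta=\bar u/4$. In contrast, no $N$-step scheme with $(N+2)\beta<2$ that starts in $\{y\le\pi/6\}$ ever contains the hanging state.

So $\Omega$ can be strictly smaller than the largest tube. This supports the choice in [1] to expand from the hanging goal and transfer afterwards.

## 9 Discussion and Future Work

For chains with a short lookahead, isolation determines how far expansion gets, up to a margin, and the order determines how fast. For general nonlinear systems the exact exponent remains open. Theorem 3 shows that Lie brackets matter, but it covers only hover targets and excludes vertical noise.

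Our bounds on $j^*$ and on the net size are exponential in the state dimension. We also do not analyze the sampled safe sets, learned values or single-target exploration used in the experiments of [1].

## A Appendix

### A.1 Proofs of Controller Properties

**Proof of Lemma 1.** We have $\mathcal TV^0\le V^0$ because $G$ is invariant and has zero cost. Assume $\mathcal TV^j\le V^j$ and put $J=\mathcal T^HV^j$. By monotonicity, $J\le\mathcal T^{H-1}V^j\le V^j$.

Successors under $\pi^j$ lie in $\operatorname{dom}\mathcal T^{H-1}V^j\subseteq F^j$, and $J\ge C+\mathbb EJ(f)$ along $\pi^j$. Summing gives $L^j\le J$, and $J\le H\bar C+\sup_{S^j}V^j$ on $F^j$.

Where $V^{j+1}=V^j$, we have $\mathcal TV^{j+1}\le\mathcal TV^j\le V^{j+1}$. At the other states of $S^{j+1}$, the input $\pi^j$ gives $\mathcal TV^{j+1}\le C+\mathbb EL^j(f)=V^{j+1}$. ∎

**Proof of Lemma 2.** (a) Call a trajectory of $e_{t+1}=Ae_t+Bv_t$ *unit* if its pairs have norm at most 1. Let $\Xi\subseteq\mathbb B$ be the convex set of states on bi-infinite unit trajectories. By controllability and scaling, there are $\rho,\theta\in(0,1]$ with the following properties, and $\rho$ is independent of $H$.

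- $\rho\mathbb B\subseteq\Xi$.
- Every $e\in\theta\mathbb B$ is the endpoint of an $H$-step unit trajectory from 0, each of whose states has an $H$-step unit trajectory to 0.

We claim that for $0\le\lambda\le\frac12$,
$$K+\lambda\eta\Xi\subseteq S^j\ \Longrightarrow\ K+(\lambda+\theta/2)\eta\Xi\subseteq S^{j+\lceil H/P\rceil}.\tag{A.1}$$
Take $k\in K$ and $d\in\Xi$. Choose a path of $K$-pairs with $k_H=k$, a bi-infinite unit trajectory with $d_H=d$, and a trajectory as above from $e_0=0$ to $e_H=\theta d$. Superposing their inputs gives the path
$$x_t=k_t+\lambda\eta d_t+\tfrac\eta2e_t .$$
It starts in $S^j$. Its pairs are within $\eta$ of $K$-pairs, so they are admissible.

Every successor at step $t$ has the form $k'+\lambda\eta d_{t+1}+\frac\eta2e_{t+1}$ with $k'\in K$. From there, let the first term follow $K$-pairs and absorb the noise, continue the second, and steer the third to 0. This is admissible and ends in $K+\lambda\eta\Xi$ after $H$ steps.

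All successor sets of the path therefore lie in $F^j$. Since the domains increase, the path can be traversed by $\lceil H/P\rceil$ successive excursions, which proves (A.1). Starting from $\lambda=0$, we reach $\lambda\ge\frac12$ after $\lceil1/\theta\rceil$ applications. Hence we may take
$$\alpha=0,\qquad\delta=\rho\eta/4,\qquad m=\lceil H/P\rceil\lceil1/\theta\rceil.\tag{A.2}$$

(b) Put $r=\min(r_0,\eta)/\Gamma^3$ and suppose $K+\frac r2\mathbb B\subseteq S^j$. From a state in $K+\Gamma^2r\mathbb B$, track a reference that follows $K$-pairs. The deviation is at most $\Gamma^3r\le\eta$ throughout and at most $r/2$ at time $H$. Thus $K+\Gamma^2r\mathbb B\subseteq F^j$.

Any point of $K+r\mathbb B$ is reached from $K$ in $\nu$ steps, along pairs within $\Gamma r$ of $K$-pairs. Their successor sets lie in $K+\Gamma^2r\mathbb B$. So we may take $\alpha=2\delta=r/2$ and $m=\lceil\nu/P\rceil$. ∎

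**Proof of Theorem 1.** (1) Define the increasing sequence $K_{i+1}=\mathrm{Inv}_\eta(K_i+2\delta\mathbb B)$. By Lemma 2 and induction, $K_i+\alpha\mathbb B\subseteq S^{im}$.

Some $i<M$ satisfies $K_{i+1}\subseteq K_i+\delta\mathbb B$. Otherwise a point of $K_0$ and one point from each $K_{i+1}\setminus(K_i+\delta\mathbb B)$ would give $M+1$ points more than $\delta$ apart. For this $i$, we have $K_{i+1}+\delta\mathbb B\subseteq K_i+2\delta\mathbb B$, so $K_{i+1}$ is isolated. Hence $\Omega\subseteq K_{i+1}\subseteq S^{mM}$.

(2) For $j\ge j^*$, all of $\Omega$ consists of start states. Lemma 1 then gives $V^{j+1}\le\mathcal T^iV^j$ on $\Omega$ for $0\le i\le H$. Split any $t\le kH$ into $k$ blocks of length at most $H$, and use $\pi$ as a candidate plan in each. This yields
$$V^{j^*+k}(x)\le\mathbb E^\pi\Big[\sum_{s<t}C(x_s,u_s)+V^{j^*}(x_t)\Big]\le J^\pi(x)+j^*H\bar C\;\mathbb P(x_t\notin G).$$
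Since $\epsilon\sum_t\mathbb P(x_t\notin G)\le J^\pi(x)$, some $t<kH$ has $\mathbb P(x_t\notin G)\le J^\pi(x)/(\epsilon kH)$. Now use $L^j\le V^j$.

(3) We show by induction on $k$ that the stored value at $x$ is at most the expected cost of $\pi$ until arrival. The case $k=0$ is immediate. For $k\ge1$, follow $\pi$ for $H$ steps, remaining in $G'$ after entry. Each terminal state lies in $G'$ or has a confined continuation that arrives within $(k-1)H$ steps. By induction this plan is feasible, so $x$ is a start state, and Lemma 1 gives the bound. The same induction for $G$, begun at round $j^*$, proves the last sentence of (2).

(4) If $S^j\subseteq\Omega$, then $S^{j+1}$ is an $\eta$-tube in $S^j+N\beta\mathbb B\subseteq\Omega+\delta\mathbb B$. By isolation it lies in $\Omega$. ∎

### A.2 Proof of the Speed Law

**Lemma 3. Scaling:** For a chain with $H\ge\nu$ and $\tau\le1$, put $\|e\|_\tau=\max_{i<\nu}\tau^i|e^{(i)}|$. There is $c=c(\nu)\ge1$ such that every $e$ can be steered to 0, and reached from 0, in $H$ noise-free steps with
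$$|e^{(i)}_t|\le c\,\tau^{-i}\|e\|_\tau,\qquad0\le i\le\nu.$$
Consequently one may take $\theta=\tau^\nu/c^2$ and $\rho=2^{-\nu}/c$. There is also a set $\mathcal N\ni0$ that satisfies both tube conditions using pairs of norm at most $\sigma/\rho$ in place of $Z_\eta$.

*Proof.* A noise-free trajectory is a sequence $y_t$ with $e^{(i)}_t=D^iy_t$. The polynomial
$$q(s)=\sum_{i<\nu}\frac{\tau^ie^{(i)}}{i!}\prod_{l<i}\Big(s-\frac lH\Big)$$
has samples $y_t=q(t/H)$ with state $e$ at time 0. Its derivatives of orders $0,\dots,\nu$ on $[-1,2]$ are $O_\nu(\|e\|_\tau)$.

To steer to 0, multiply $q$ by a fixed smooth cutoff equal to 1 for $s\le1-1/\nu$ and to 0 for $s\ge1$. To reach $e$, use one equal to 0 for $s\le-1/\nu$ and to 1 for $s\ge0$. A state depends on $\nu$ consecutive samples and $H\ge\nu$, so the endpoint states are as required. The bound follows because $\tau^iD^iy_t$ is an average of the $i$th derivative of the product.

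Applying the bound twice gives $\theta$. Applying it with $H_1=\lfloor1/\Delta\rfloor$, for which $H_1\Delta\in[\frac12,1]$, gives $\rho$.

Finally, let $e_t(w)$ be the $H_1$-step trajectory from $w$ to 0, and set
$$\mathcal N=\Big\{\sum_{t<H_1}e_t(w_t):\ w_t\in W\Big\}.$$
Summing the corresponding inputs shifts the list $(w_t)$ by one place and inserts the new disturbance. The opposite shift gives a predecessor. The pairs have norm at most $H_1\Delta\sigma/\rho\le\sigma/\rho$. ∎

**Proof of Theorem 2.** Part 1 follows from (A.2), Lemma 3, the volume bound $M\le(1+2R/\delta)^{\nu d}$, and $\beta\le(R+\sigma)\Delta$.

For part 2, write the chain coordinates as $\chi_{t+1}=A\chi_t+Bv_t+w_t$ with $|v_t|\le R$. The matrix $A$ is invertible, so
$$\chi_0=A^{-N}\chi_N-\sum_{t<N}A^{-(t+1)}(Bv_t+w_t).$$
Let $\phi(\chi)=p\cdot\chi^{(0)}$. From a state in $\mathrm{Pre}^N(S)$, run its return plan under disturbances $w_t$ that maximize $\phi(A^{-(t+1)}w)$ over $W$. The endpoint lies in $S$, so it has an $N$-step past $(\bar\chi_t,\bar v_t,\bar w_t)$ in $S$.

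Subtract the two identities. The disturbance terms are nonpositive by the choice of $w_t$, so
$$\phi(\chi_0)-\phi(\bar\chi_0)\le\sum_{t<N}\phi\big(A^{-(t+1)}B(\bar v_t-v_t)\big).$$
Since $(A^{-l}Bv)^{(0)}=\binom{-l}{\nu-1}\Delta^\nu v$, the right side is at most
$$2R\Delta^\nu\sum_{l=1}^N\binom{l+\nu-2}{\nu-1}=2R\Delta^\nu\binom{N+\nu-1}{\nu}\le2R(N\Delta)^\nu.\qquad∎$$

### A.3 Proof of Theorem 3

The lower bounds follow from part 2 of Theorem 2. In (6.1), the coordinates $(\xi^{(0)},\xi^{(1)})$ form a chain of order 2. Without the product $a\xi^{(2)}$, all of $\xi$ forms a chain of order 4. We prove the upper bound in five steps, with $\mathcal N$ the noise tube of the latter chain.

**Step 1: Invariant ellipsoids.** For $k=1,2,3$, let $\lambda_k=(e^{\mathrm ik\Delta}-1)/\Delta$ and $b_k=(1,\lambda_k,\lambda_k^2,\lambda_k^3)^\top$. For $\mu\in(0,\infty)^3$, put
$$E(\mu)=\Big\{\operatorname{Re}\sum_k\sqrt{\mu_k}\,\omega_kb_k:\ \omega\in\mathbb C^3,\ \sum_k|\omega_k|^2\le1\Big\}.$$
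Multiplying $\omega_k$ by $e^{\mathrm ikt\Delta}$ gives a bi-infinite noise-free trajectory of the linear chain. It stays in $E(\mu)$, and its pairs have norm $O(|\mu|^{1/2})$.

For small $\Delta$, we have $E(\mu)=\{\xi:\xi^\top\Sigma^{-1}\xi\le1\}$, where $\Sigma=\sum_k\mu_k\operatorname{Re}(b_kb_k^*)$. With $m_l=\sum_k\mu_kk^l$, the limit as $\Delta\to0$ is
$$\Sigma\to\begin{pmatrix}m_0&0&-m_2&0\\0&m_2&0&-m_4\\-m_2&0&m_4&0\\0&-m_4&0&m_6\end{pmatrix}\succ0.\tag{A.3}$$
The moments $(m_0,m_2,m_4)$ are linear coordinates for $\mu$.

**Step 2: A path of ellipsoids.** Let $I$ be an open interval containing altitudes $z_0$ and $z_1$, and let $\mu_*=(1,1,1)$. We claim that there is a piecewise smooth path $(z(s),\mu(s))\in I\times(0,\infty)^3$, $s\in[0,1]$, from $(z_0,4\mu_*)$ to $(z_1,\mu_*)$ with
$$m_0'+2m_2z'=m_0>0,\qquad m_2'-2m_4z'=m_2>0.\tag{A.4}$$

The Chow–Rashevskii theorem [18] states that if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of those fields. Apply it to
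$$Y_1=\partial_z-2m_2\partial_{m_0}+2m_4\partial_{m_2},\qquad Y_2=\partial_{m_4}.$$
Here $[Y_2,Y_1]=2\partial_{m_2}$ and $[[Y_2,Y_1],Y_1]=-4\partial_{m_0}$. So some path from $(z_0,4\mu_*)$ to $(z_1,\mu_*/e)$ makes both left sides of (A.4) vanish. Multiplying its $\mu(s)$ by $e^s$ proves the claim.

**Step 3: Constants.** Join $q_g$ to $q_s$ by finitely many horizontal and vertical segments of free positions. On a compact neighborhood of this route, the hover pairs have a common margin $\eta_1>0$.

For each segment, fix a path from Step 2, with $z_1$ the segment's initial altitude and $z_0$ its final altitude. Choose $I$ small enough to remain in the neighborhood. Scale $\mu_*$ and all $\mu(s)$ by one constant so that the trajectories of Step 1 have pairs of norm at most $\min(\eta_1,r_0)/3$. This preserves (A.4).

Let $\Phi\xi=(\xi^{(2)},-\xi^{(3)},0,0)$, let $\Pi$ project onto the last two coordinates, and put
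$$\Psi=\Sigma'-z'(\Phi\Sigma+\Sigma\Phi^\top).$$
In the limit (A.3), the upper left $2\times2$ block of $\Psi$ is diagonal, with the two positive entries in (A.4). By a Schur complement and compactness, there are $\Lambda,\gamma_1>0$ such that
$$\Psi+2\Lambda\Pi\succeq\gamma_1\Sigma\tag{A.5}$$
along all the paths, for all small $\Delta$. Implied constants below depend on these choices, but not on $\Delta$, $H$, $\sigma$ or the step $h$.

**Step 4: One round.** Fix a horizontal position on a segment and take it as the origin. Let $B_s$ be the set of states with $\xi\in\mathcal N+E(\mu(s))$, altitude $z(s)$ and zero vertical velocity. We claim that for small constants $c_0,\tau_0,\sigma_0$,
$$B_{s+h}\subseteq S^j\ \Longrightarrow\ B_s\subseteq S^{j+1}\tag{A.6}$$
whenever $0<h\le c_0\tau^2$ and the path is smooth on $[s,s+h]$.

Let $H_0=\lfloor H/2\rfloor\ge2$ and $\zeta=z(s+h)-z(s)$. Take a state of $B_s$ with lateral part $n_0+\bar\xi_0$. Let $\bar\xi_t$ be its trajectory from Step 1. Let $n_t$ follow the pairs of $\mathcal N$, along a past that ends at $n_0$.

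Lemma 3 with $\nu=2$ provides two profiles on $[-H_0,H_0]$:

- An altitude profile that rests at $z(s)$ at time 0 and at $z(s+h)$ at times $\pm H_0$, with $a_t=O(h/\tau^2)$.
- A tilt offset $\varphi$ with $D^i\varphi=O(h/\tau^i)$ for $i\le2$. The vector $(0,0,\varphi,D\varphi)$ is zero at time 0 and equals $-h\Lambda\Pi\Sigma(s)^{-1}\bar\xi_{\pm H_0}$ at times $\pm H_0$.

Adding the lateral inputs of $n$, $\bar\xi$ and $\varphi$ gives an exact trajectory of (6.1) through the chosen state:
$$\xi_t=n_t+\bar\xi_t+(e_t,De_t,\varphi_t,D\varphi_t),$$
$$D^2e=(1+a)\varphi+a\,n^{(2)}+a\,\bar\xi^{(2)},\qquad e_0=De_0=0.$$
Its pairs are within $\eta_1/3+O(c_0+\sigma)$ of hover, so they are admissible.

We estimate $(e,De)$ at times $\pm H_0$ term by term.

- The forcing $(1+a)\varphi$ is $O(h)$ and contributes $O(h\tau)$.
- A forcing $a_tg$ with constant $g$ contributes exactly $(g\zeta,0)$.
- We have $n^{(2)}_t=n_0^{(2)}+O(\sigma\tau)$ and $n_0^{(2)}=O(\sigma)$, so $a\,n^{(2)}$ contributes $O(h\sigma)$.
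- Write $\bar\xi^{(2)}_t=\bar\xi^{(2)}_0+t\Delta\bar\xi_0^{(3)}+O(\tau^2)$. The constant part contributes $(\zeta\bar\xi_0^{(2)},0)$. By summation by parts, the linear part contributes $(O(h\tau),-\zeta\bar\xi_0^{(3)})$ at both ends. The remainder contributes $O(h\tau)$.

If the disturbances after time $-H_0$ differ from the designated ones, let $n_t$ absorb them within $\mathcal N$. By the third estimate, applied on each half of the interval, $(e,De)$ at time $H_0$ changes by only $O(h\sigma)$.

Now $\zeta=hz'+O(h^2)$ and $\bar\xi_{\pm H_0}=\bar\xi_0+O(\tau)$. So, with $\bar\xi=\bar\xi_{\pm H_0}$ and $p=\Sigma(s)^{-1}\bar\xi$, the vector $\tilde\xi=\xi_{\pm H_0}-n_{\pm H_0}$ satisfies
$$\tilde\xi=\bar\xi+h(z'\Phi\bar\xi-\Lambda\Pi p)+O(h(\tau+\sigma)).$$
Expanding in $h$ and using (A.5),
$$\begin{aligned}
\tilde\xi^\top\Sigma(s+h)^{-1}\tilde\xi&=p^\top\Sigma p-h\,p^\top(\Psi+2\Lambda\Pi)p+O(h(\tau+\sigma))\\
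&\le(1-\gamma_1h)\,p^\top\Sigma p+O(h(\tau+\sigma)).
\end{aligned}$$
Since $p^\top\Sigma p\le1$, this is at most 1 for small $\tau$ and $\sigma$.

The plan therefore starts in $B_{s+h}$ and returns there after $2H_0\le H$ steps, for every disturbance sequence. Its first half is an excursion that reaches the chosen state. This proves (A.6).

**Step 5: Following the route.** Write $E=E(\mu_*)$, so that $E(4\mu_*)=2E$. By (A.6), a copy of $\mathcal N+E$ at altitude $z_1$ yields a copy of $\mathcal N+2E$ at altitude $z_0$ in $O(\tau^{-2})$ rounds. This traverses any vertical segment.

The set $E$ contains a ball whose radius $r_1>0$ is independent of $\Delta$. So $2E$ contains every horizontal translate of $E$ by at most $r_1$. A bounded number of repetitions with $z_0=z_1$ therefore traverses any horizontal segment.

For small $\sigma$, the initial copy lies in $G$. The final copy contains the hover state at $q_s$. ∎

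### A.4 Proofs for Sections 7 and 8

**Proof of Proposition 1.** Take $\varrho=\min(s,\theta\delta/2)$. In the proof of (A.1), let $\bar y+W$ be the last successor set of the path of $K$-pairs, so that $k=\bar y+w$ for some $w\in W$. As $d$ varies, every center in $\bar y+(\lambda+\theta/2)\eta\Xi$ is attained by an excursion.

Write $k+(\lambda+\theta/4)\eta d=y+w$. Since $\rho\mathbb B\subseteq\Xi$, every center in $y+\theta\delta\mathbb B$ is attained. Choose a net point $y'$ within $\varrho$ of $y+(\varrho/s)w$. Then $|y'-y|\le\theta\delta$ and $|y+w-y'|\le s$.

Thus $X^j\supseteq K+(\lambda+\theta/4)\eta\Xi$, so Lemma 2 holds with $m$ doubled. Taking $K=\Omega$ and $\lambda=0$ shows that $X^j\supseteq\Omega$ once $\Omega\subseteq S^j$. These are the only properties of $X^j$ used in parts 1 and 2 of Theorem 1. ∎

**Sampling continuous motions.** Consider a family of $C^\nu$ curves on $\mathbb R$ with $(y,\dots,y^{(\nu)})\in Z_{2\eta}$ and uniformly equicontinuous $\nu$th derivatives. For a subfamily $\mathcal Y$, let $Q(\mathcal Y)$ be the set of its states $(y,\dots,y^{(\nu-1)})(t)$. Let $K(\mathcal Y)$ be the set of its sampled states $(y,Dy,\dots,D^{\nu-1}y)(t)$, plus $\mathcal N$.

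Finite differences converge uniformly to derivatives. So for small $\Delta$ and $\sigma$, each $K(\mathcal Y)$ is an $\eta$-tube within Hausdorff distance $\delta/4$ of $Q(\mathcal Y)$. Isolation then gives
$$K(\mathcal Y)\subseteq\Omega,\quad Q(\mathcal Y')\subseteq Q(\mathcal Y)+\tfrac\delta2\mathbb B\quad\Longrightarrow\quad K(\mathcal Y')\subseteq\Omega.\tag{A.7}$$

**Proof of Corollary 1.** The slowed pairs $(\lambda^iy^{(i)}(t))_{i\le\nu}$ form a compact subset of $\operatorname{int}Z$, so they lie in some $Z_{2\eta}$.

Apply (A.7) first to the constant curves at $y(t)$, moving $t$ from $T$ to 0. Then apply it to the curves $y(\lambda\,\cdot)$, moving $\lambda$ up to 1. Their state sets vary continuously and tend to the set of these rest states as $\lambda\to0$. Hence $K(\{y\})\subseteq\Omega$.

Following the samples of $y$, with the noise absorbed in $\mathcal N$, is a confined policy. It surely takes $x_s$ into $G$ within $T/\Delta+\nu$ steps. By Theorems 1 and 2, its cost is matched after $O(\tau^{-\nu})+O(1/\tau)$ rounds. ∎

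**Proof of Corollary 2.** For $h\in[-1,1]$, the set $\{0\le y\le2\pi,\ \frac12\dot y^2+\cos y\le h\}$ consists of unforced motions, whose pairs lie in $Z_{2\eta}$. It varies continuously with $h$, because the hanging state is the only local minimum of the energy in this strip. It equals the hanging state at $h=-1$ and contains the upright state at $h=1$. Now apply (A.7).

For the second claim, assume $\bar u+\sigma<\frac12$. We show that the supremum of $y$ over a $0$-tube cannot lie in $[\pi/6+\beta,\,5\pi/6-\beta]$. If it did, pass to the closure and take a maximizer $y_1$. Let $y_0$ be the position of a predecessor, and $y_2$ that of a successor under the same disturbance. Then
$$0\ge y_2-2y_1+y_0\ge\Delta^2(\sin y_0-\bar u-\sigma)>0,$$
a contradiction. The supremum grows by at most $N\beta<2\pi/3-2\beta$ per round, so it never crosses this interval. ∎
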